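\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{latexsym,amssymb,amsmath,cite}

\def\G{\mathcal{G}}
\newcommand{\F}{{\mathbb F}_p}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\FA}{\F\langle\theta\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{\LARGE \bf Leader-following Consensus over Finite Fields under
Arbitrary Switching: An Exact Condition and a Tight Exponential Bound
for Identical Linear Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ identical linear followers that track a non-nilpotent
leader over $\F$ while the interaction graph switches arbitrarily
within a known finite family. All followers run the same linear
protocol, which does not depend on the switching signal. We
characterize the families on which consensus in bounded time is
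possible. On each of them, a static gain works for some multi-input
agent, and a time-varying protocol with memory works for every
stabilizable agent, within $2^N-1$ steps if the agent is fully
actuated. For every $N\geq3$ we construct three acyclic graphs, with
all in-degrees equal to one, for which this time is optimal. On these
graphs a static gain can succeed, but only for agents with several
inputs and order at least $(2^N-1)/N$.
\end{abstract}

\section{Introduction}

Finite fields give a linear model of agents that can store and send
only finitely many symbols. Controllability and observability of such
networks were studied in \cite{sun13}, and consensus of scalar agents
in \cite{pas14}. Xu and Hong \cite{xu14} introduced the
leader-following problem for agents of order $n$ with one input. They
showed that stabilizable agents reach consensus under arbitrary
switching if all in-degrees have the same nonzero value and the
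\emph{union} of the follower graphs is a directed acyclic graph (DAG).
Consensus of $N$ followers then takes at most $nN$ steps. They left
general topologies and multiple inputs open.

Later work removed acyclicity in several settings. Necessary and
sufficient conditions for scalar networks with switching and delays
were obtained in \cite{li16}. Synchronization and leader-following
consensus of a given network were characterized by transition graphs
and characteristic polynomials in \cite{men20},\cite{lin24}. In
\cite{hen26}, gains were designed for general linear agents on a fixed
graph that may have cycles. These results either test a given closed
loop or assume a fixed graph. As far as we know, it has not been
determined which switching families allow consensus when the protocol
is free to be designed, or how long consensus must then take.

This paper answers both questions for linear protocols that are common
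to all followers and independent of the switching signal, with a
non-nilpotent leader. Let $H_1,\dots,H_q$ be the grounded Laplacians.
The hypothesis of \cite{xu14} says that one \emph{permutation} makes
them all triangular, with a single nonzero value on the diagonal. For
static gains and one input, we show that the exact condition is
obtained by allowing any \emph{constant similarity}. If the agent may
be chosen with several inputs, or the protocol has memory, the class is
strictly larger. The exact condition is then that $H_1$ is nonsingular
and that one \emph{unimodular equivalence} makes the pencils
$\lambda I-H_s$ triangular with a common diagonal.

Our main result is the cost of this extension. For fully actuated
agents, time-varying protocols with memory and $N\geq3$, the optimal
consensus time on the worst such family is exactly $2^N-1$. The lower
bound holds for three graphs that meet the graph hypotheses of
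\cite{xu14}, except that each of them is a DAG while their union is
not. With a static gain, these graphs require agents of exponential
order.

The upper bound rests on a version of the Cayley--Hamilton theorem in
which each time instant supplies at most one matrix factor. On a fixed
graph, the use of an annihilating polynomial for finite-time consensus
is well known \cite{sun07}. The smallest of our hard families comes
from a classical space of $3\times3$ nilpotent matrices that cannot be
triangularized; see \cite{mat91},\cite{rad00}.

Section 2 collects the algebra and graph notation, and section 3
defines the protocols. Section 4 contains the lemmas, the theorems and
an example. Section 5 concludes.

\section{Preliminaries}

\subsection{Matrices and Linear Systems over Finite Field}

Throughout, $p$ is any prime and $\F(\lambda)$ is the field of rational
functions over $\F$. The symbol $[\,\cdot\,]$ equals $1$ if the
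enclosed statement holds and $0$ otherwise. A superscript $T$ always
denotes a power.

\begin{dfn}
Square matrices $M_1,\dots,M_q$ are \emph{jointly nilpotent} if all
sufficiently long products of them vanish.
\end{dfn}

\begin{lem}\label{lemLev}
(Levitzki; see \cite{rad00}) For $r\times r$ matrices $M_1,\dots,M_q$
over a field, the following are equivalent: they are jointly nilpotent;
every nonempty product of them is nilpotent; one similarity over that
field makes all of them strictly upper triangular. In this case every
product of length $r$ is zero.
\end{lem}

A square matrix over $\F[\lambda]$ is \emph{unimodular} if its
determinant is a nonzero constant. Clearing denominators and reducing
to Hermite form \cite{kai80} gives the next fact.

\begin{lem}\label{lemHer}
Every nonsingular matrix over $\F(\lambda)$ can be written as
$V\Theta$, with $V$ unimodular and $\Theta$ upper triangular over
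$\F(\lambda)$.
\end{lem}

A pair $A\in\F^{n\times n}$, $B\in\F^{n\times m}$ is
\emph{stabilizable} if $A-BK_0$ is nilpotent for some $K_0$. It is
\emph{fully actuated} if $B$ has rank $n$.

\subsection{Graph Theory}

An interaction graph $\G$ has a leader $0$, which receives no edges,
and followers $1,\dots,N$. There are no self-loops. The edge $j\to i$
has weight $a_{ij}\in\F$, with $a_{ij}=0$ if it is absent. The
followers induce a subgraph $\bar\G$ with adjacency matrix
$W=(a_{ij})_{i,j=1}^N$. The in-degree of $i$ is
$d_i=\sum_{j=0}^Na_{ij}\in\F$, and the \emph{grounded Laplacian} is
$H=\mathrm{diag}(d_1,\dots,d_N)-W$. For vectors $y_0=0,y_1,\dots,y_N$,
\begin{equation}\label{eqnLap}
\sum_{j=0}^Na_{ij}(y_j-y_i)=-\sum_{j=1}^NH_{ij}y_j .
\end{equation}
The $(i,j)$ entry of a product of adjacency matrices is the total
weight of the walks from $j$ to $i$ that take one edge from each
factor, starting with the rightmost factor.

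\section{Problem Statement}

Let $\G_1,\dots,\G_q$ be interaction graphs, with matrices $W_s$ and
$H_s$. A switching signal is any map
$\sigma:\{0,1,\dots\}\to\{1,\dots,q\}$, and $a_{ij}(k)$ denotes the
weights of $\G_{\sigma(k)}$. The agents obey
\begin{equation}\label{eqnAgent}
\begin{aligned}
x_0(k+1)&=Ax_0(k),\\
x_i(k+1)&=Ax_i(k)+Bu_i(k),\quad 1\leq i\leq N.
\end{aligned}
\end{equation}
The \emph{static protocol} of \cite{xu14}, here with $m$ inputs, is
\begin{equation}\label{eqnStatic}
u_i(k)=K\sum_{j=0}^Na_{ij}(k)(x_j(k)-x_i(k)).
\end{equation}

We also allow each follower a memory $\eta_i$ of any finite dimension,
whose relative values are exchanged over the same graph. A
\emph{protocol with memory} has the form
\begin{equation}\label{eqnMem}
\begin{aligned}
\zeta_i(k)&=\sum_{j=0}^Na_{ij}(k)
\begin{pmatrix}x_j(k)-x_i(k)\\ \eta_j(k)-\eta_i(k)\end{pmatrix},\\
\eta_i(k+1)&=F_k\eta_i(k)+G_k\zeta_i(k),\\
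u_i(k)&=L_k\eta_i(k)+K_k\zeta_i(k),
\end{aligned}
\end{equation}
where $\eta_i(0)=0$ and $\eta_0\equiv0$. The matrices $F_k,G_k,L_k,K_k$
may depend on $k$, on $(A,B)$ and on the family of graphs. They do not
depend on $i$ or on $\sigma$. Protocol (\ref{eqnStatic}) is a special
case.

\begin{dfn}\label{dfnCon}
A protocol achieves \emph{consensus in time $T$} if $x_i(k)=x_0(k)$ for
all $i$, all $k\geq T$, all initial states $x_0(0),\dots,x_N(0)$ and
all switching signals. It achieves \emph{consensus} if this holds for
some $T$.
\end{dfn}

If $A$ is nilpotent, zero input achieves consensus on every family. We
therefore ask which families allow consensus with a non-nilpotent $A$,
and how small $T$ and $n$ can be.

\section{Consensus Conditions}

Let $\delta_i=x_i-x_0$, and let $\delta$ stack
$\delta_1,\dots,\delta_N$. Under (\ref{eqnStatic}), equation
(\ref{eqnLap}) gives $\delta(k+1)=X_{\sigma(k)}\delta(k)$, where
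$$
X_s=I_N\otimes A-H_s\otimes BK .
$$
For this protocol, the uniformity of $T$ in Definition \ref{dfnCon} is
no restriction.

\begin{lem}\label{lemStatic}
Under (\ref{eqnStatic}), $\delta$ eventually vanishes for every signal
and initial state if and only if $X_1,\dots,X_q$ are jointly nilpotent.
Consensus is then achieved in time $nN$.
\end{lem}

{\bf Proof:} If $\delta$ eventually vanishes for every periodic signal
and every initial state, then every nonempty product of the $X_s$ is
nilpotent. All the claims now follow from Lemma \ref{lemLev}.
\hfill$\Box$

Let $h_0,h_1,\dots$ be noncommuting variables. For a set of times
$S=\{t_1<\dots<t_l\}$ put
$$
h_S=h_{t_l}\cdots h_{t_1},\qquad
H_S=H_{\sigma(t_l)}\cdots H_{\sigma(t_1)},
$$
and define $W_S$ in the same way. Empty products are identities. Both
$H_S$ and $W_S$ are matrix-valued functions of $\sigma$. For
$P=\sum_Sc_Sh_S$ with $c_S\in\F$, write $P(\sigma)=\sum_Sc_SH_S$.

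\begin{dfn}
An \emph{annihilator of length $T$} is a polynomial
$P=\sum_{S\subseteq\{0,\dots,T-1\}}c_Sh_S$ such that $c_\emptyset=1$
and $P(\sigma)=0$ for every $\sigma$.
\end{dfn}

\begin{lem}\label{lemAnn}
If $A$ is not nilpotent and a protocol (\ref{eqnMem}) achieves
consensus in time $T$, then an annihilator of length $T$ exists.
\end{lem}

{\bf Proof:} At time $k$, the stack of the vectors $(\delta_i,\eta_i)$
is multiplied by
$$
I_N\otimes\begin{pmatrix}A&BL_k\\0&F_k\end{pmatrix}
-H_{\sigma(k)}\otimes\begin{pmatrix}BK_k\\G_k\end{pmatrix}.
$$
Expand the product of the first $T$ of these matrices and use
$\eta_i(0)=0$. This gives
$\delta(T)=\sum_S(H_S\otimes\Gamma_S)\delta(0)$, where the $\Gamma_S$
do not depend on $\sigma$ and $\Gamma_\emptyset=A^T$. Hence
$\sum_SH_S\otimes\Gamma_S=0$ for every $\sigma$. Choose $(i,j)$ with
$(A^T)_{ij}\neq0$ and take $c_S=(\Gamma_S)_{ij}/(A^T)_{ij}$.
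\hfill$\Box$

\subsection{Lemmas On Annihilators}

Let $\FA$ be the algebra of polynomials over $\F$ in noncommuting
variables $\theta_2,\dots,\theta_q$, and put
$\theta_1=1-\sum_{s\geq2}\theta_s$. The variable $\lambda$ commutes
with them. Define $\Delta_s=H_s-H_1$ and
\begin{gather*}
\bH=\sum_{s=1}^q\theta_sH_s=H_1+\sum_{s=2}^q\theta_s\Delta_s,\\
R_s=(\lambda I-H_1)^{-1}\Delta_s,\\
\chi(\lambda)=\det(\lambda I-H_1)=\sum_{l=0}^N\chi_l\lambda^l .
\end{gather*}

\begin{lem}\label{lemAdm}
The following are equivalent.
\begin{itemize}
\item[(a)] $f(\bH)=0$ for some $f\in\F[\lambda]$ with $f(0)\neq0$.
\item[(b)] $H_1$ is nonsingular and $R_1,\dots,R_q$ are jointly
nilpotent over $\F(\lambda)$.
\item[(c)] $H_1$ is nonsingular, and there are unimodular $U,V$ such
that the matrices $U(\lambda I-H_s)V$ are upper triangular with a
diagonal that does not depend on $s$.
\item[(d)] $\chi(0)\neq0$ and $\chi(\bH)=0$.
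\end{itemize}
\end{lem}

{\bf Proof:} (a)$\Rightarrow$(b). Setting $\theta_2=\dots=\theta_q=0$
gives $f(H_1)=0$, so $H_1$ is nonsingular. Since
$f(\lambda)I=f(\lambda)I-f(\bH)$, there is a matrix $Q$ over
$\FA[\lambda]$ with $(\lambda I-\bH)Q=f(\lambda)I$. Write
$Q=\sum_\omega Q_\omega(\lambda)\,\omega$, a finite sum over words
$\omega$ in $\theta_2,\dots,\theta_q$. Comparing coefficients of words
gives
$$
Q_\emptyset=f(\lambda)(\lambda I-H_1)^{-1},\qquad
Q_{\theta_s\omega}=R_sQ_\omega .
$$
The matrix $Q_\emptyset$ is nonsingular, $Q_\omega=0$ for all long
words, and $R_1=0$. So all long products of the $R_s$ vanish.

(b)$\Rightarrow$(c). By Lemma \ref{lemLev}, some $Y$ over $\F(\lambda)$
makes every $Y^{-1}R_sY$ strictly upper triangular. Write $Y=V\Theta$
as in Lemma \ref{lemHer}. Then every $V^{-1}R_sV$ is also strictly
upper triangular. By Lemma \ref{lemHer} again, there is a unimodular
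$U$ for which $\Theta'=U(\lambda I-H_1)V$ is upper triangular. Now
$$
U(\lambda I-H_s)V=\Theta'(I-V^{-1}R_sV)
$$
is upper triangular and has the diagonal of $\Theta'$.

(c)$\Rightarrow$(d). Nonsingularity of $H_1$ gives $\chi(0)\neq0$. Let
$f_1,\dots,f_N$ be the common diagonal entries. Their product is a
nonzero constant times $\chi$. As $\sum_s\theta_s=1$, the matrix
$M=U(\lambda I-\bH)V$ is upper triangular with the same diagonal, and
the $f_i$ commute with all its entries. By back substitution, every
entry of $M^{-1}$ is a sum of terms with numerator in $\FA[\lambda]$
and denominator $f_{i_1}\cdots f_{i_r}$, where $i_1<\dots<i_r$. Thus
$Q=\chi VM^{-1}U$ has entries in $\FA[\lambda]$, and
$(\lambda I-\bH)Q=\chi I$. Writing $Q=\sum_lQ_l\lambda^l$ and
$Q_{-1}=0$, we get $\chi_lI=Q_{l-1}-\bH Q_l$. Multiply on the left by
$\bH^l$ and sum over $l$. The right side telescopes, so $\chi(\bH)=0$.

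Finally, (d) is a case of (a). \hfill$\Box$

\begin{dfn}
The family $\G_1,\dots,\G_q$ is \emph{admissible} if the conditions of
Lemma \ref{lemAdm} hold.
\end{dfn}

\begin{lem}\label{lemNec}
A family that has an annihilator is admissible.
\end{lem}

{\bf Proof:} Multiply $\sum_Sc_SH_S=0$ by
$\theta_{\sigma(T-1)}\cdots\theta_{\sigma(0)}$ and sum over all values
of $\sigma(0),\dots,\sigma(T-1)$. A time in $S$ contributes the factor
$\bH$, and any other time contributes $\sum_s\theta_s=1$. Hence
$\sum_Sc_S\bH^{|S|}=0$, which is condition (a) with $f(0)=1$.
\hfill$\Box$

For the converse we need substitutes for the powers of $\bH$ in which
no monomial uses a time twice. For an interval $J$ of $2^j-1$ integers,
define $\Phi_J$ recursively, with a commuting variable $z$. Put
$\Phi_\emptyset=1$. If $j\geq1$, let $c$ be the middle element of $J$,
and let $\Phi'$ and $\Phi''$ belong to the parts of $J$ before and
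after $c$. Put
\begin{equation}\label{eqnPhi}
\Phi_J=\Phi'+\Phi''-\Phi''\Phi'+z\,\Phi''h_c\Phi' .
\end{equation}
Denote the coefficients of $z^l$ in $\Phi_J,\Phi',\Phi''$ by
$\phi_l,\phi'_l,\phi''_l$. Then $\phi_0=1$ and, for $l\geq1$,
\begin{equation}\label{eqnCoef}
\phi_l=\sum_{a=0}^{l-1}\phi''_{l-1-a}h_c\phi'_a
-\sum_{a=1}^{l-1}\phi''_{l-a}\phi'_a .
\end{equation}
So $\phi_l$ is a linear combination of monomials $h_S$ with
$S\subseteq J$ and $|S|=l$. For example, $J=\{0,1,2\}$ gives
$\phi_1=h_1$ and $\phi_2=h_1h_0+h_2h_1-h_2h_0$.

Let $\partial_i$ be the linear map that deletes the $i$-th factor of a
monomial, counted from the right. The next property is a signed
analogue of contractability of random sequences \cite{kal05}.

\begin{lem}\label{lemDel}
If $|J|=2^j-1$ and $1\leq i\leq l\leq j$, then
$\partial_i\phi_l=\phi_{l-1}$.
\end{lem}

{\bf Proof:} The case $l=1$ holds because $\phi_1=h_c$. Let $l\geq2$
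and use induction on $j$. All indices of $\phi'$ and $\phi''$ in
(\ref{eqnCoef}) are at most $j-1$, so the hypothesis applies to them.
In the first sum, $\partial_i$ acts on $\phi'_a$ if $a\geq i$, deletes
$h_c$ if $a=i-1$, and acts on $\phi''_{l-1-a}$ otherwise. The result is
$$
\sum_{a=0}^{l-2}\phi''_{l-2-a}h_c\phi'_a+g_{i-1},
\qquad g_a:=\phi''_{l-1-a}\phi'_a .
$$
In the same way, the second sum becomes
$$
\sum_{a=1}^{i-1}g_a+\sum_{a=i-1}^{l-2}g_a
=\sum_{a=1}^{l-2}g_a+g_{i-1}.
$$
The difference of the two results is $\phi_{l-1}$. \hfill$\Box$

\begin{lem}\label{lemCH}
An admissible family has an annihilator of length $T=2^N-1$ of the form
\begin{equation}\label{eqnFac}
P=(D_{T-1}+h_{T-1}E_{T-1})\cdots(D_0+h_0E_0),
\end{equation}
where $D_k,E_k\in\F^{r_{k+1}\times r_k}$, $r_0=r_T=1$ and
$r_k\leq N(N+1)$.
\end{lem}

{\bf Proof:} Take $J=\{0,\dots,T-1\}$ and
$$
P=\chi_0^{-1}\sum_{l=0}^N\chi_l\phi_l .
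$$
Its constant term is $1$. Fix $\sigma$, and define a linear map
$\psi:\FA\to\F$ as follows. For $s_1,\dots,s_r\geq2$, let
$\psi(\theta_{s_r}\cdots\theta_{s_1})$ be the sum of the coefficients
in $\phi_r$ of the monomials $h_{t_r}\cdots h_{t_1}$ with
$\sigma(t_i)=s_i$ for all $i$. In particular, $\psi(1)=1$.

Let $l\leq N$. Substitute
$H_{\sigma(t)}=H_1+\sum_{s\geq2}[\sigma(t)=s]\Delta_s$ into $\phi_l$,
and expand into formal words of length $l$ in the letters
$H_1,\Delta_2,\dots,\Delta_q$. Consider a word whose letters other than
$H_1$ read $\Delta_{s_r}\cdots\Delta_{s_1}$. Its coefficient is found
by deleting from $\phi_l$ the positions occupied by $H_1$, and then
summing the coefficients of the monomials with $\sigma(t_i)=s_i$ for
all $i$. By Lemma \ref{lemDel} the deletions leave $\phi_r$, so this
coefficient is $\psi(\theta_{s_r}\cdots\theta_{s_1})$. In $\bH^l$ the
same word has coefficient $\theta_{s_r}\cdots\theta_{s_1}$. Thus
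$\phi_l(\sigma)=\psi(\bH^l)$, with $\psi$ applied entrywise, and
$$
P(\sigma)=\chi_0^{-1}\psi(\chi(\bH))=0 .
$$

It remains to factor $P$. Equation (\ref{eqnPhi}) can be written as
$$
\Phi_J=(1\;\;1)
\begin{pmatrix}1&0\\0&\Phi''\end{pmatrix}\!
\begin{pmatrix}0&1\\1&zh_c-1\end{pmatrix}\!
\begin{pmatrix}1&0\\0&\Phi'\end{pmatrix}\!
\begin{pmatrix}1\\1\end{pmatrix}.
$$
Start from $\Phi_{\{c\}}=1+zh_c$. By induction, if $|J|=2^j-1$ then
$\Phi_J$ is a product of matrices with at most $j$ rows and columns,
one for each $t\in J$ in decreasing order. The matrix for $t$ is affine
in $h_t$, with coefficients in $\F[z]$. Take $j=N$, and replace $z$ by
the lower shift matrix of size $N+1$. The first column of the product
then has entries $\phi_0,\dots,\phi_N$. Multiply by the first unit
vector on the right and by $\chi_0^{-1}(\chi_0,\dots,\chi_N)$ on the
left. Absorbing these two vectors into the outer factors gives
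(\ref{eqnFac}). \hfill$\Box$

\subsection{Lemmas On Three Acyclic Graphs}

Let $N\geq3$, and name the followers $v,v',w_0,\dots,w_{N-3}$. The
family $\mathcal S_N=\{\G_1,\G_2,\G_3\}$ has the following follower
edges.
\begin{itemize}
\item $\bar\G_1$ has $v\to w_0$ and all $w_i\to v'$, with weight $1$.
\item $\bar\G_2$ has $v'\to w_0$ with weight $-1$, and all $w_i\to v$
with weight $1$.
\item $\bar\G_3$ has the edges of $\bar\G_1$ and the chain
$w_0\to w_1\to\dots\to w_{N-3}$, all with weight $1$.
\end{itemize}
In each graph the leader weights are $a_{i0}=1-\sum_{j\geq1}a_{ij}$.
Thus each graph is a DAG, every follower has in-degree $1$, and
$H_s=I-W_s$. For $N=3$ the graphs $\G_1$ and $\G_3$ coincide.

Put $\alpha_t=[\sigma(t)=2]$ and $\beta_t=[\sigma(t)=3]$. The weights
at time $t$ are
\begin{equation}\label{eqnWei}
\begin{array}{llll}
w_i\to v:&\alpha_t,& v\to w_0:&1-\alpha_t,\\
w_i\to v':&1-\alpha_t,& v'\to w_0:&-\alpha_t,\\
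w_{i-1}\to w_i:&\beta_t .&&
\end{array}
\end{equation}
Call a chain edge an \emph{advance}, and call a passage from some $w_i$
to $w_0$ through $v$ or $v'$ a \emph{return}. If a return uses the
times $t<t'$, its two routes have total weight
\begin{equation}\label{eqnRet}
\alpha_t(1-\alpha_{t'})-(1-\alpha_t)\alpha_{t'}=\alpha_t-\alpha_{t'} .
\end{equation}

\begin{lem}\label{lemHardAdm}
The family $\mathcal S_N$ is admissible.
\end{lem}

{\bf Proof:} The matrix $I-\bH$ has the weights (\ref{eqnWei}), with
$\theta_2,\theta_3$ in place of $\alpha_t,\beta_t$. The two routes of a
return now have the opposite weights $(1-\theta_2)\theta_2$ and
$-\theta_2(1-\theta_2)$. A walk with $N$ edges has $N-1$ interior
positions, while the chain has only $N-2$ nodes. So the walk contains a
return. Exchanging $v$ and $v'$ in its first return pairs it with a
walk of opposite weight. Hence $(I-\bH)^N=0$, which is condition (a) of
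Lemma \ref{lemAdm}. \hfill$\Box$

By (\ref{eqnRet}), a return can detect whether its two times lie on
opposite sides of a given threshold. We use this to run a binary search
on sets of times.

A \emph{pattern} is a finite, possibly empty, sequence of integers,
called \emph{points}, and elements of $\mathbb Z+\frac12$, called
\emph{cuts}. A set $S$ of integers \emph{matches} a pattern if its
increasing list splits into consecutive blocks, one for each symbol in
order, as follows. The block of a point $t$ is the single element $t$.
The block of a cut $c$ consists of two elements $t<c<t'$. The cuts
divide a pattern into \emph{runs} of points, which may be empty. The
\emph{size} of a run is its number of points plus the number of cuts
adjacent to it.

\begin{lem}\label{lemPat}
Let $J$ be an interval of $2^j-2$ integers, $j\geq1$. There is a finite
list of patterns, with all runs of size at most $j-1$, such that every
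$S\subseteq J$ matches exactly one member of the list.
\end{lem}

{\bf Proof:} For $j=1$ take the empty pattern. For $j\geq2$, let
$c\in\mathbb Z+\frac12$ be the midpoint of $J$. The intervals
$J'=\{t\in J:t<c-1\}$ and $J''=\{t\in J:t>c+1\}$ have $2^{j-1}-2$
elements each. Let $\pi'$ and $\pi''$ range over their lists. The list
for $J$ consists of
\begin{itemize}
\item[1)] the empty pattern;
\item[2)] the patterns $(\pi',t)$ with $t\in J$, $t<c$;
\item[3)] the patterns $(t,\pi'')$ with $t\in J$, $t>c$;
\item[4)] the patterns $(\pi',c,\pi'')$.
\end{itemize}
A set $S\subseteq J$ can match a pattern of these four types only if,
respectively, it is empty, it is nonempty and below $c$, it is nonempty
and above $c$, or it meets both sides of $c$. Exactly one of these
cases holds.

In the second case $t$ must be $\max S$. Then
$S\setminus\{t\}\subseteq J'$, so exactly one $\pi'$ fits. The third
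case is symmetric. In the fourth case, the block of $c$ must consist of
the nearest element of $S$ on each side of $c$. The earlier elements
lie in $J'$ and the later ones in $J''$, so exactly one pair
$\pi',\pi''$ fits.

In types 2)--4), each run comes from a run of $\pi'$ or $\pi''$, and
its size has grown by at most one. \hfill$\Box$

\begin{lem}\label{lemFun}
Consider $\mathcal S_N$, a finite set $J$ of times, and a pattern
$\pi=(\pi_1,\dots,\pi_r)$ with all runs of size at most $N-1$. There is
a linear functional $\Lambda_\pi$ on the $N\times N$ matrix-valued
functions of $\sigma|_J$ such that
$$
\Lambda_\pi(W_S)=[S\text{ matches }\pi]\quad\text{for all }S\subseteq J.
$$
\end{lem}

{\bf Proof:} First translate $\pi$ into a sequence of moves. If $\pi_1$
is a point, start at $v'$ and let $\pi_1$ stand for the \emph{entry}
$v'\to w_0$. Otherwise start at $w_0$. If $r\geq2$ and $\pi_r$ is a
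point, end at $v$ and let $\pi_r$ stand for an \emph{exit} $w_i\to v$.
Otherwise end at $w_0$. Every other point stands for an advance, and
every cut for a return.

This sequence can be carried out in the union of the graphs. A run
between two cuts has at most $N-3$ points. A nonempty run next to just
one cut has at most $N-2$ points, one of which is the entry or the
exit. A pattern without cuts has at most $N-1$ points, two of which are
the entry and the exit if $r\geq2$. So there are never more than $N-3$
advances in succession. If the end node is $w_0$, the last move, if
any, is a return or the entry.

Now consider all walks between the chosen start and end nodes, with one
edge at each time in $S$. Each consists of an entry (if it starts at
$v'$), then advances and returns, and then an exit (if it ends at $v$).
Group the walks by their sequence of moves. By (\ref{eqnWei}) and
(\ref{eqnRet}), the total weight of a group is a product with one
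factor per move: $-\alpha_t$ for the entry, $\beta_t$ for an advance,
$\alpha_t-\alpha_{t'}$ for a return, and $\alpha_t$ for the exit. Read
in order of time, all monomials of this product spell the same word in
$\alpha$ and $\beta$. Different groups spell different words. Let
$\omega$ be the word of the moves given by $\pi$.

The monomials in $\alpha_t,\beta_t$ with at most one factor for each
$t\in J$ form a basis of the scalar functions of $\sigma|_J$. Define a
functional on this basis. Send a monomial to $0$ unless it spells
$\omega$. If it spells $\omega$ at times $t_1<\dots<t_r$, send it to
$\prod_i\tau_i(t_i)$, where $\tau_i(t)=[t=\pi_i]$ for a point and
$\tau_i(t)=[t<\pi_i]$ for a cut.

Apply this functional to the element of $W_S$ whose column is the start
node and whose row is the end node. Only the group with word $\omega$
can contribute. That group is present exactly when $|S|$ is the number
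of points plus twice the number of cuts. In that case a point $\pi_i$
with block $t$ contributes $[t=\pi_i]$, and a cut $c$ with block $t<t'$
contributes
$$
[t<c]-[t'<c]=[t<c<t'] .
$$
The value is therefore $[S\text{ matches }\pi]$, times $-1$ if there is
an entry. Correcting this sign gives $\Lambda_\pi$. \hfill$\Box$

\begin{lem}\label{lemLow}
The family $\mathcal S_N$ has no annihilator of length less than
$2^N-1$.
\end{lem}

{\bf Proof:} Let $J=\{0,\dots,2^N-3\}$, and let $\Lambda$ be the sum of
the $\Lambda_\pi$ over the list of Lemma \ref{lemPat} with $j=N$. Then
$\Lambda(W_S)=1$ for every $S\subseteq J$. Since $H_s=I-W_s$,
$$
\Lambda(H_S)=\sum_{S'\subseteq S}(-1)^{|S'|}\Lambda(W_{S'})
=[S=\emptyset].
$$
Applying $\Lambda$ to an identity $\sum_{S\subseteq J}c_SH_S=0$
therefore gives $c_\emptyset=0$. \hfill$\Box$

\subsection{Theorems}

We begin with the single-input setting of \cite{xu14}.

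\begin{thm}\label{thmOne}
Suppose that $B=b$ is a column and $A$ is not nilpotent. Some static
protocol (\ref{eqnStatic}) achieves consensus if and only if (i)
$(A,b)$ is stabilizable; (ii) for some nonzero $d\in\F$, the matrices
$H_s-dI$, $1\leq s\leq q$, are jointly nilpotent.
\end{thm}

{\bf Proof:} \emph{Necessity:} Put $g(z)=K(zI-A)^{-1}b$. Triangularize
$H_1$ over the algebraic closure of $\F$. As $X_1$ is nilpotent, so is
$A-\mu bK$ for every eigenvalue $\mu$ of $H_1$. Therefore
$$
z^n=\det(zI-A)\,(1+\mu g(z)).
$$
Since $\det(zI-A)\neq z^n$, this forces $g\neq0$ and determines $\mu$
as a nonzero element $d$ of $\F$. So (i) holds, and $M=H_1-dI$ is
nilpotent.

By Lemmas \ref{lemLev} and \ref{lemStatic}, all $X_s$ are strictly
upper triangular in some basis. In that basis
$\Delta_s\otimes bK=X_1-X_s$ is strictly upper triangular and
$(zI-X_1)^{-1}$ is upper triangular. For $r=nN$ and independent
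variables $z_0,\dots,z_r$, it follows that
$$
(z_0I-X_1)^{-1}\prod_{i=1}^r
\bigl((\Delta_{s_i}\otimes bK)(z_iI-X_1)^{-1}\bigr)=0 .
$$
Multiply by $I\otimes K$ on the left and by $I\otimes b$ on the right,
and use
$$
(I\otimes K)(zI-X_1)^{-1}(I\otimes b)=(g(z)^{-1}I+H_1)^{-1}.
$$
With $\mu_i=g(z_i)^{-1}+d$, we obtain
$$
(\mu_0I+M)^{-1}\prod_{i=1}^r
\bigl(\Delta_{s_i}(\mu_iI+M)^{-1}\bigr)=0 .
$$
The function $g$ is nonzero and strictly proper, hence not constant, so
the $\mu_i$ are algebraically independent. Expanding in powers of the
$\mu_i^{-1}$ shows that every word in $M$ and the $\Delta_s$ with $r$
letters $\Delta$ is zero. Any sufficiently long word contains such a
subword or contains $M^N=0$. As $H_s-dI=M+\Delta_s$, (ii) follows.

\emph{Sufficiency:} The argument of \cite{xu14} applies after a change
of basis. Choose $K$ with $A-dbK$ nilpotent. By (ii), one similarity
makes all $X_s$ block upper triangular with diagonal blocks $A-dbK$.
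Every nonempty product of the $X_s$ is then nilpotent, and Lemmas
\ref{lemLev} and \ref{lemStatic} apply. \hfill$\Box$

The next theorem determines what more inputs or memory can achieve.

\begin{thm}\label{thmChar}
For a family $\G_1,\dots,\G_q$, the following are equivalent.
\begin{itemize}
\item[(i)] The family is admissible.
\item[(ii)] For some $(A,B)$ with $A$ not nilpotent, a static protocol
(\ref{eqnStatic}) achieves consensus.
\item[(iii)] For every stabilizable $(A,B)$, a protocol (\ref{eqnMem})
achieves consensus.
\item[(iv)] For some $(A,B)$ with $A$ not nilpotent, a protocol
(\ref{eqnMem}) achieves consensus.
\end{itemize}
When they hold, one can have order $n\leq N(N+1)(2^N-1)$ and time
$2^{N+1}-3$ in (ii). In (iii) one can have memory of dimension
$nN(N+1)$ and time $2^N-1+n$, and time $2^N-1$ if $(A,B)$ is fully
actuated.
\end{thm}

{\bf Proof:} Both (ii) and (iii) imply (iv), and (iv) implies (i) by
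Lemmas \ref{lemAnn} and \ref{lemNec}. Assume (i), and take $T=2^N-1$
and the annihilator (\ref{eqnFac}). Put $\gamma_0=1$ and
$\gamma_{k+1}=D_k\gamma_k$. Then $\gamma_T=1$, since it is the constant
term of $P$.

(i)$\Rightarrow$(ii). Use the state space
$\F^{r_0}\oplus\dots\oplus\F^{r_{T-1}}$, with blocks numbered modulo
$T$. Let $A$ and $K$ map block $k$ to block $k+1$ by $D_k$ and $-E_k$,
respectively, and let $B=I$. The matrix $A^T$ is the identity on block
$0$, so $A$ is not nilpotent. The matrix $X_s$ maps the errors in block
$k$ to block $k+1$ by $I\otimes D_k+H_s\otimes E_k$. Each block of the
initial error arrives in block $0$ after at most $T-1$ steps. The next
$T$ steps multiply it by $P$, evaluated at a shift of $\sigma$, which
is zero. So consensus is achieved in time $2T-1$.

(i)$\Rightarrow$(iii). Let $\eta_i(k)\in\F^{r_k}\otimes\F^n$, padded
with zeros to a fixed dimension. For $0\leq k<T$ use
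\begin{align*}
\eta_i(k+1)&=(D_k\otimes A)\eta_i(k)+(E_k\otimes A)\rho_i(k),\\
\rho_i&=\sum_{j=0}^Na_{ij}
\bigl(\gamma_k\otimes(x_j-x_i)-(\eta_j-\eta_i)\bigr),
\end{align*}
where the second line is evaluated at time $k$. Apply zero input at all
times before $T-1$, so that $\delta_i(k)=A^k\delta_i(0)$ for $k<T$. Put
$\xi_i(k)=\gamma_k\otimes A^k\delta_i(0)-\eta_i(k)$. Then $\xi_0=0$ and
$\rho_i=\sum_ja_{ij}(\xi_j-\xi_i)$. By (\ref{eqnLap}), the stacked
vector satisfies
$$
\xi(k+1)=\bigl((I\otimes D_k+H_{\sigma(k)}\otimes E_k)\otimes A\bigr)\xi(k)
$$
for $k<T$. Thus $\xi(T)=(P(\sigma)\otimes A^T)\xi(0)=0$, which means
that $\eta_i(T)=A^T\delta_i(0)$.

For a stabilizable pair, take $u_i(T-1)=0$, so that
$\eta_i(T)=\delta_i(T)$. Choose $K_0$ with $A-BK_0$ nilpotent. For
$k\geq T$ put $u_i(k)=-K_0\eta_i(k)$ and
$\eta_i(k+1)=(A-BK_0)\eta_i(k)$. Then $\delta_i=\eta_i$ from time $T$
on, and both vanish from time $T+n$ on.

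For a fully actuated pair, take instead $u_i(T-1)=-B^+\eta_i(T)$, where
$BB^+=I$, and zero input afterwards. This has the form (\ref{eqnMem}),
because $\eta_i(T)$ is linear in $\eta_i(T-1)$ and $\zeta_i(T-1)$. It
gives $\delta_i(T)=0$. \hfill$\Box$

\begin{rem}
Admissibility can be tested with a number of field operations that is
polynomial in $N$ and $q$. By Lemma \ref{lemLev}, it suffices to check
$\det H_1\neq0$ and that all products of $N$ polynomial matrices
$\chi R_s$ vanish. The products of length $l\leq N$ have degree below
$N^2$, so they span an $\F$-space of dimension at most $N^4$. Bases of
these spaces can be computed one after another.
\end{rem}

\begin{rem}
If the union of the follower graphs is a DAG, then one permutation
makes all $H_s$ and $R_s$ triangular. The family is then admissible
exactly when each follower has a nonzero in-degree that is the same in
every graph. Theorem \ref{thmOne} shows that, for one input and a
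static gain, the sufficient conditions of \cite{xu14} are also
necessary in this case. Separate acyclicity and equal in-degrees do not
imply admissibility. For two followers that switch between $1\to2$ and
$2\to1$, with all in-degrees $1$, the matrix $R_2$ is nonsingular.
\end{rem}

Our main theorem shows that the exponential bounds in Theorem
\ref{thmChar} cannot be avoided.

\begin{thm}\label{thmLow}
Let $p$ be any prime and $N\geq3$. The family $\mathcal S_N$ consists
of DAGs in which every follower has in-degree $1$, and it satisfies
(i)--(iv) of Theorem \ref{thmChar}. On this family, the following hold
for every $(A,B)$ with $A$ not nilpotent.
\begin{itemize}
\item[(i)] No protocol (\ref{eqnMem}) achieves consensus in time less
than $2^N-1$, whatever the dimension of its memory. If $(A,B)$ is fully
actuated, the optimal time is exactly $2^N-1$.
\item[(ii)] If a static protocol (\ref{eqnStatic}) achieves consensus,
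then $m\geq2$ and $n\geq(2^N-1)/N$.
\end{itemize}
\end{thm}

{\bf Proof:} Admissibility is Lemma \ref{lemHardAdm}. The lower bound
in (i) follows from Lemmas \ref{lemAnn} and \ref{lemLow}, and Theorem
\ref{thmChar} attains it for fully actuated agents. A successful static
protocol achieves consensus in time $nN$ by Lemma \ref{lemStatic}, so
$nN\geq2^N-1$. Finally, the only eigenvalue of $H_1$ is $1$, and
$W_2W_1$ maps the unit vector of $w_0$ to its negative. So the matrices
$H_s-I=-W_s$ are not jointly nilpotent, and Theorem \ref{thmOne}
excludes $m=1$. \hfill$\Box$

\begin{rem}
Scalar integrators ($A=B=K=1$) reach consensus in $N$ steps on any
single graph of $\mathcal S_N$. They also do so under arbitrary
switching whenever the union is a DAG and all in-degrees are $1$.
Requiring only that each graph be a DAG can thus raise the optimal time
from at most $N$ to $2^N-1$ without making consensus impossible. For
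static protocols, the least order of a non-nilpotent agent that
succeeds on $\mathcal S_N$ is $2^{N+O(\log N)}$. The lower bounds use
that the protocol is linear, common to all followers and independent of
$\sigma$. They say nothing about other protocols.
\end{rem}

\subsection{Example}

Take $N=3$ and any $p$. The family $\mathcal S_3$ is a chain that may
reverse its direction at any time:
$$
\begin{array}{ll}
\G_1:&0\xrightarrow{\,1\,}v\xrightarrow{\,1\,}w_0\xrightarrow{\,1\,}v',\\[2pt]
\G_2:&0\xrightarrow{\,1\,}v'\xrightarrow{-1}w_0\xrightarrow{\,1\,}v,
\qquad 0\xrightarrow{\,2\,}w_0 .
\end{array}
$$
The last edge is absent if $p=2$. By Theorem \ref{thmLow}, if $A$ is
not nilpotent, then no single-input static protocol achieves consensus,
and every protocol (\ref{eqnMem}) needs at least $7$ steps.

A static protocol does work for $n=6$, $B=I$ and
$$
A=\begin{pmatrix}
0&0&0&0&0&1\\1&0&0&0&0&0\\1&0&0&0&0&0\\
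0&0&1&0&0&0\\0&1&-1&0&0&0\\0&0&0&1&1&0
\end{pmatrix},
$$
$$
K=\begin{pmatrix}
0&0&0&0&0&1\\0&0&0&0&0&0\\1&0&0&0&0&0\\
0&0&1&0&0&0\\0&1&0&0&0&0\\0&0&0&0&1&0
\end{pmatrix}.
$$
The matrix $A^4$ fixes the first unit vector, so $A$ is not nilpotent.
Let $y_l\in\F^3$ collect the $l$-th error coordinates of the followers,
and write $M_k=W_{\sigma(k)}$. The closed loop is
$$
\begin{array}{lll}
y_1^+=M_ky_6,&y_2^+=y_1,&y_3^+=M_ky_1,\\
y_4^+=M_ky_3,&y_5^+=M_ky_2-y_3,&y_6^+=y_4+M_ky_5 .
\end{array}
$$
Hence $y_6(k+3)=Q_ky_1(k)$, where
$$
Q_k=M_{k+1}M_k+M_{k+2}M_{k+1}-M_{k+2}M_k .
$$
By (\ref{eqnRet}), $Q_k$ multiplies the unit vector of $w_0$ by
$$
(\alpha_k-\alpha_{k+1})+(\alpha_{k+1}-\alpha_{k+2})
-(\alpha_k-\alpha_{k+2})=0 .
$$
Every follower edge joins $w_0$ to $v$ or $v'$. So the image of $Q_k$
is supported on $\{v,v'\}$, and the image of $M_{k+3}Q_k$ is supported
on $w_0$. It follows that $y_6(k+7)=Q_{k+4}M_{k+3}Q_ky_1(k)=0$ for all
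$k\geq0$. Three more steps clear the other coordinates. Consensus is
therefore achieved in time $10$ under every switching signal.

\section{Conclusions}

We determined the switching families on which identical linear
protocols, independent of the switching signal, can track a
non-nilpotent leader over $\F$ in bounded time. The class extends
beyond the acyclic unions of \cite{xu14}, at an exponential cost. For
fully actuated agents, time-varying protocols with memory and $N\geq3$,
the worst-case optimal time is exactly $2^N-1$, and three DAGs attain
it. For static gains and freely chosen agents, we have located the
worst-case time only between $2^N-1$ and $2^{N+1}-3$. Its exact value
remains open, as does the question of whether two graphs can force
exponential time.

\begin{thebibliography}{99}

\bibitem{hen26} K. Hengster-Movri\'c, \v{S}. Lehk\'y, and F. Adib
Yaghmaie, ``Consensus and synchronization of multi-agent systems over
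finite fields -- graph topologies,'' arXiv:2604.14205, 2026.

\bibitem{kai80} T. Kailath, \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{kal05} O. Kallenberg, \emph{Probabilistic Symmetries and
Invariance Principles}. Springer, 2005.

\bibitem{li16} X. Li, M. Z. Q. Chen, H. Su, and C. Li, ``Consensus
networks with switching topology and time-delays over finite fields,''
\emph{Automatica}, vol. 68, pp. 39--43, 2016.

\bibitem{lin24} L. Lin, J. Cao, J. Lam, S. Zhu, S. Azuma, and L.
Rutkowski, ``Leader-follower consensus over finite fields,''
\emph{IEEE Trans. Automatic Control}, vol. 69, pp. 4718--4725, 2024.

\bibitem{mat91} B. Mathes, M. Omladi\v{c}, and H. Radjavi, ``Linear
spaces of nilpotent matrices,'' \emph{Linear Algebra Appl.}, vol. 149,
pp. 215--225, 1991.

\bibitem{men20} M. Meng, X. Li, and G. Xiao, ``Synchronization of
networks over finite fields,'' \emph{Automatica}, vol. 115, 2020.

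\bibitem{pas14} F. Pasqualetti, D. Borra, and F. Bullo, ``Consensus
networks over finite fields,'' \emph{Automatica}, vol. 50,
pp. 349--358, 2014.

\bibitem{rad00} H. Radjavi and P. Rosenthal, \emph{Simultaneous
Triangularization}. Springer, 2000.

\bibitem{sun07} S. Sundaram and C. N. Hadjicostis, ``Finite-time
distributed consensus in graphs with time-invariant topologies,'' in
\emph{Proc. American Control Conference}, 2007.

\bibitem{sun13} S. Sundaram and C. N. Hadjicostis, ``Structural
controllability and observability of linear systems over finite fields
with applications to multi-agent systems,'' \emph{IEEE Trans. Automatic
Control}, vol. 58, pp. 60--73, 2013.

\bibitem{xu14} X. Xu and Y. Hong, ``Leader-following consensus of
multi-agent systems over finite fields,'' in \emph{Proc. IEEE
Conference on Decision and Control}, 2014; arXiv:1405.1906.

\end{thebibliography}

\end{document}
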